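# Local Error Bounds for Regularized Estimation of Time-Varying Parameters in Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of an ordinary differential equation (ODE) often stay constant during stable stages and move during transitions. Li, Zhu and Wang (2015) estimated such parameter curves by B-splines with a total variation penalty. For a scalar equation, they bounded the error in terms of a restricted eigenvalue constant and a global sparsity index. We prove a finite-sample pointwise bound that involves neither quantity. It covers near-minimizers of the criterion over a compact parameter set, for nonlinear systems with as many observed components as parameter curves and with hidden states that are derivatives of the observed ones. We assume a smooth force function, a quasi-uniform design, sub-Gaussian errors and identifiability at the time point of interest. With suitable tuning, the error is of order $n^{-1/2}$ inside any stage on which the parameter vector is constant. This rate has no logarithmic factor, allows the curves to be merely measurable elsewhere, and holds whenever the number of knots grows faster than $\log n$. Other tunings give the optimal pointwise and uniform rates where the curves are Hölder smooth.

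**Keywords:** B-spline; Minimax rate; Pointwise error; Total variation

## 1 Introduction

Many ODE models are fitted because their parameters have a scientific meaning. When the parameters change over time, one wants to know how accurately they are recovered at a given moment. One also wants to know whether a poorly resolved transition damages the estimate at other times. The second question is delicate, since an error in the parameter at one time alters the whole later trajectory.

We consider a system on $[0,1]$ of the form

$$y^{(r)}(s)=F\{X(s),\theta(s),s\},\qquad X=(y,y',\ldots,y^{(r-1)}), \tag{1}$$

where $r\ge1$, $F$ is known, and both $y(s)$ and $\theta(s)$ belong to $\mathbb R^d$. The true curves carry the subscript $0$, and the data are

$$Y_i=y_0(t_i)+\varepsilon_i,\qquad 0\le t_1\le\cdots\le t_n\le1. \tag{2}$$

The whole state is observed when $r=1$, and part of it is hidden when $r>1$.

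Building on Ramsay et al. (2007), Li, Zhu and Wang (2015) expanded $\theta$ in $p$ basis functions and penalized the integral of its absolute derivative. For $d=r=1$, Gaussian errors and a prescribed penalty level, their Theorem 1 gives, with high probability,

$$|\hat\xi(t)-\theta_0(t)|\lesssim\frac{\alpha_p(t)(S_p+1)}{\kappa^2}\left\{\sigma K_1\sqrt{\frac{\log(p+1)}{n}}+K_2\,\omega_{p,q}\right\}+\omega_p, \tag{3}$$

together with a bound for the initial value. Here $\hat\xi$ is the estimated curve and $S_p$ counts the nonzero slopes of an approximation to $\theta_0$. The constant $\kappa$ is modeled on the restricted eigenvalue of Bickel et al. (2009). The factors $\alpha_p(t),K_1,K_2$ depend on the basis and the design, and $\omega_p,\omega_{p,q}$ are approximation errors.

The equation $y'=\theta$ shows the limits of this approach. Use linear splines and an equally spaced design with $p\le n$, and add $1,-2,1$ to the slopes on three consecutive knot intervals. The trajectory changes by $O(p^{-2})$ on these intervals and not at all elsewhere. The restricted eigenvalue of Bickel et al. is therefore $O(p^{-5/2})$, and its inverse square grows at least like $p^5$. In addition, one smooth transition anywhere in $[0,1]$ typically makes $S_p$ proportional to $p$.

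Other related work falls into two groups. The first concerns differential equations. Chen and Wu (2008) studied two-stage local polynomial estimators. Xue et al. (2010) obtained $L_2$ rates for unpenalized spline least squares with a globally smooth parameter curve. Nickl et al. (2020) derived global rates for Sobolev-penalized least squares in nonlinear inverse problems. Zhang and Yao (2026) located the changes of a piecewise constant ODE parameter.

The second group concerns total variation penalties in direct regression. Global risk bounds were proved by Mammen and van de Geer (1997), Guntuboyina et al. (2020) and Ortelli and van de Geer (2021). Pointwise bounds were obtained by Zhang and Chatterjee (2022) for the fused lasso, and by Chatterjee (2024) for that estimator and its min–max generalizations. None of these works treats the pointwise error of a penalized fit through a nonlinear ODE, where the criterion is nonconvex.

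In this paper we replace (3) by a local bound. We assume that $\theta$ can be identified from the value of $F$ at the time $t$ of interest, that $\theta_0$ oscillates little near $t$, and that a crude global error is small. The error at $t$ is then at most a constant times a bias term plus a stochastic term. Each term is the smaller of two quantities, one supplied by the penalty and one by the spline space. Under the regularity conditions of Section 3 and with suitable tuning, this gives the rate $n^{-1/2}$ inside stable stages. It gives $n^{-\beta/(2\beta+2r+1)}$ where $\theta_0$ has Hölder smoothness $\beta$, up to the spline order.

The proof compares the estimator with a competitor that differs from it only near $t$. Local perturbations were used for sup-norm bounds in direct regression by Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026). Our competitor is steered onto a reference trajectory and back, a device from turnpike theory in optimal control (Esteve-Yagüe et al., 2022); Schiller et al. (2024) studied turnpikes in state estimation. The iteration over nested intervals is a form of the hole-filling argument of Widman (1971). What we add is exact steering within the constrained spline space, over a length adapted to the penalty, the knot spacing and the current error.

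Section 2 defines the estimator, and Section 3 states the results. Section 4 applies them to two standard models, and Section 5 summarizes. All proofs are in the Supplementary Materials that follow.

## 2 Estimation Procedure

### 2.1 Set-up and notation

Divide $[0,1]$ into $p$ intervals of equal length, called *cells*. Fix a spline order $k\ge2$, and let $\psi_i$ be the B-spline of order $k$ with knots $i/p,\ldots,(i+k)/p$. A *spline* is a function $\xi=\sum_{i=1-k}^{p-1}\eta_i\psi_i$ on $[0,1]$, with $\eta_i\in\mathbb R^d$.

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\mathcal X\subset\mathbb R^{dr}$ be compact. A spline is *admissible* if all its coefficients lie in $\Theta$; its values then lie in $\Theta$ too. A pair $(x,\xi)$ is admissible if, in addition, $x\in\mathcal X$. We write $y(\cdot;x,\xi)$ for the solution of (1) with initial state $x$ and parameter curve $\xi$.

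The Euclidean norm is $|\cdot|$. For an interval $J$ of length $|J|$, put

$$\langle f,g\rangle_J=\frac1n\sum_{t_i\in J}f(t_i)^Tg(t_i),\qquad \|f\|_J^2=\langle f,f\rangle_J.$$

In these sums, intervals exclude their right endpoint unless it equals $1$. We drop the subscript when $J=[0,1]$.

### 2.2 The criterion

For $\lambda\ge0$, let

$$Q(x,\xi)=\|Y-y(\cdot;x,\xi)\|^2+\lambda P(\xi).$$

The basic penalty is the sum of the total variations of the coordinates of $\xi$. Condition (C3) below also allows discretized versions. Given a tolerance $\Delta\ge0$, an *estimator* is any admissible pair with

$$Q(\hat x,\hat\xi)\le\inf Q+\Delta, \tag{4}$$

where the infimum is over admissible pairs. Its output and state are denoted by $\hat y$ and $\hat X$.

The tolerance also accounts for solving the ODE numerically, as in the inner step of Li et al. (2015). Suppose the computed trajectories have uniform error at most $e_q\le1$. Under (C1) and (C2) below, this changes $Q$ by at most $C(1+\|\varepsilon\|)e_q$. A minimizer of the computed criterion then satisfies (4) with $\Delta=C(1+\sigma)e_q$, outside an event of probability $e^{-n}$.

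### 2.3 Tuning parameter selection

Let $\sigma$ be the noise level in (C2). For a confidence parameter $z\ge1$, put

$$\zeta=(\sigma^2z/n+\Delta)^{1/2}.$$

Our main theorem concerns a fixed $\lambda$. We also study a local choice based on the method of Lepski (1990). Let $N$ be the smallest nonnegative integer with $2^N\zeta\ge1$, and let $\hat\xi_i$ be an estimator with $\lambda=2^{-i}\zeta$, for $0\le i\le N$. Define $\hat\imath$ as the smallest $i$ such that

$$|\hat\xi_i(t)-\hat\xi_j(t)|\le6C_02^j\zeta\quad\text{for all } i\le j\le N, \tag{5}$$

where $C_0$ is the constant of Theorem 1. Because this rule uses $C_0$ and $\sigma$, its role is theoretical.

## 3 Theoretical Results

### 3.1 Assumptions and notation

Fix $t\in[0,1]$ and put $\nu=2r+1$. The following conditions involve one constant $L\ge1$. They take the place of the assumptions of Li et al. (2015), and we do not claim that they follow from those assumptions.

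**(C1)** The sets $\Theta$ and $\mathcal X$ lie in balls of radius $L$ about the origin, and $\mathcal X$ contains the ball of radius $1/L$ about $X_0(0)$. The curve $\theta_0:[0,1]\to\Theta$ is measurable. On $\mathbb R^{dr}\times\Theta\times[0,1]$, the function $F$ and its derivatives up to order two are continuous and bounded by $L$.

**(C2)** Every interval $J\subset[0,1]$ with $|J|\ge L/n$ contains between $n|J|/L$ and $Ln|J|$ design points. The errors are independent, and $\mathrm E\exp(a^T\varepsilon_i)\le\exp(\sigma^2|a|^2/2)$ for all $a\in\mathbb R^d$, where $\sigma\ge1/n$.

**(C3)** The penalty is a sum $P=\sum_JP_J$ over cells. Each $P_J$ is a seminorm of the restriction of the spline to $J$, and

$$L^{-1}\int_J|\xi'|\le P_J(\xi)\le L\int_J|\xi'|.$$

**(C4)** The set $\Theta$ contains the ball of radius $1/L$ about $\theta_0(t)$, and

$$|F\{X_0(t),\theta,t\}-F\{X_0(t),\theta_0(t),t\}|\ge L^{-1}|\theta-\theta_0(t)|\quad\text{for all }\theta\in\Theta.$$

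The global bounds in (C1) cost nothing if all solutions starting in $\mathcal X$ with $\Theta$-valued parameters stay in a compact set. One can then multiply $F$ by a smooth cutoff without changing the estimator.

Condition (C3) holds for the total variation. By Lagrange interpolation, it also holds for the sum of absolute increments over a grid that divides each cell into at least $k-1$ equal steps. For a union of cells $I$, we write $P_I$ for the corresponding partial sum.

Condition (C4) concerns a single time point and does not involve the basis. For a scalar equation with $\theta_0(t)$ interior to $\Theta$, it holds for some $L$ whenever $\partial F/\partial\theta$ at $\{X_0(t),\cdot,t\}$ has no zero in $\Theta$.

For a window radius $H>0$, let $W=[t-H,t+H]\cap[0,1]$. From here on we use the local approximation errors

$$\omega(h)=\sup_{s\in[0,1],\,|s-t|\le h}|\theta_0(s)-\theta_0(t)|,\qquad \omega_p=\min_{\xi\text{ spline}}\ \sup_W|\xi-\theta_0|.$$

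The behavior of $\theta_0$ outside $W$ enters only through

$$R=\inf_{\xi\text{ admissible}}\left\{\Big(\int_0^1|\xi-\theta_0|\Big)^2+\lambda P(\xi)\right\}+\sigma\sqrt{z/n}+\Delta.$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,r,k,L$ and may change from line to line.

### 3.2 Main results

We begin with a crude global bound.

**Lemma 1** *Under (C1)–(C3), with probability at least $1-e^{-z}$, every estimator satisfies $\|\hat y-y_0\|^2+\lambda P(\hat\xi)\le CR$. Moreover, for fixed $\theta_0$, $\Theta$ and $L$, we have $R\to0$ whenever $p\to\infty$ and $\lambda$, $\Delta$, $\sigma^2z/n\to0$.*

The main theorem requires $R$ to be small, but $R$ does not appear in its error bounds.

**Theorem 1** *Assume (C1)–(C4). There are constants $c_0>0$ and $C_0\ge2L/c_0$, depending only on $d,r,k,L$, with the following property. Let $\lambda\ge0$, $p\ge1$ and $z\ge1$, and suppose that*

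$$H\le c_0,\qquad \omega(H)\le c_0,\qquad R\le c_0H^\nu. \tag{6}$$

*With $\zeta^2/0=\infty$, define*

$$V=\min\{\zeta^2/\lambda,\ \zeta p^{\nu/2}\}.$$

*Let $b\le c_0$ satisfy either*

$$b\ge\omega(h)+\lambda h^{-\nu}+e^{-c_0ph}+V\quad\text{for some }h\in(0,H], \tag{7}$$

*or*

$$b\ge\omega_p+\lambda p^\nu+e^{-c_0pH}+V. \tag{8}$$

*Put $\ell=\max\{(\lambda/b)^{1/\nu},1/p\}$ and $I=[t-c_0\ell,t+c_0\ell]\cap[0,1]$. Then, with probability at least $1-2e^{-z}$, every estimator satisfies*

$$\sup_I|\hat\xi-\theta_0|\le C_0b,\qquad \sup_I|\hat y^{(j)}-y_0^{(j)}|\le C_0b\,\ell^{r-j},\quad 0\le j<r. \tag{9}$$

*Under (7), we also have $\int_I|\hat\xi'|\le C_0b$ on the same event.*

Taking $t=0$ gives a bound for the initial value. The inequality $|\hat\xi(t)-\theta_0(t)|\le C_0b$ is trivially true when $b>c_0$, so the restriction $b\le c_0$ can be dropped for that conclusion.

Unlike (3), the theorem has no restricted eigenvalue, sparsity index or factor $\log p$. In (7) we may use $V\le\zeta^2/\lambda$, and the resulting bound can only improve as $p$ grows, even beyond $n$. Alternative (8) exploits higher smoothness and includes unpenalized spline least squares.

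Suppose in particular that $\theta_0$ is constant within distance $h\le H$ of $t$, and take $\lambda=\zeta h^{\nu/2}$. Under (6), with probability at least $1-2e^{-z}$,

$$|\hat\xi(t)-\theta_0(t)|\le C_0\big(2\zeta h^{-\nu/2}+e^{-c_0ph}\big). \tag{10}$$

The following corollary records the resulting rates.

**Corollary 1** *Fix the system, $\theta_0$, $\sigma$ and $L$, and let $n\to\infty$ with $\Delta=O(1/n)$. Assume (C1)–(C3), and assume (C4) at every point of a closed interval $T\subset[0,1]$. Let $T^+$ be a neighborhood of $T$ in $[0,1]$.*

*(a) If $\theta_0$ is constant on $T^+$, $\lambda\asymp n^{-1/2}$ and $p/\log n\to\infty$, then*

$$\sup_T|\hat\xi-\theta_0|+\sup_T|\hat X-X_0|+\int_T|\hat\xi'|=O_P(n^{-1/2}).$$

*(b) Let $\theta_0$ be Hölder of order $\beta>0$ on $T^+$, and put $h_n=n^{-1/(2\beta+\nu)}$. Suppose that one of the following holds:*

- *$\beta\le1$, $\lambda\asymp h_n^{\beta+\nu}$ and $ph_n/\log n\to\infty$;*
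- *$\beta\le k$, $\lambda=O(h_n^{\beta+\nu})$ and $p\asymp1/h_n$.*

*Then, for each $t\in T$ and $0\le j<r$,*

$$|\hat\xi(t)-\theta_0(t)|=O_P(h_n^\beta),\qquad |\hat y^{(j)}(t)-y_0^{(j)}(t)|=O_P(h_n^{\beta+r-j}).$$

*If $h_n$ is replaced throughout by $(\log n/n)^{1/(2\beta+\nu)}$, these bounds hold uniformly on $T$.*

Outside $T^+$, the curve $\theta_0$ may have infinitely many jumps and need not be identifiable. The last term in (a) shows that the fitted curve is nearly flat on a stable stage, which is the purpose of the penalty.

Parts (a) and (b) use different values of $\lambda$. Rule (5) chooses between them.

**Corollary 2** *Assume (C1)–(C4), and suppose that (6) holds for $\lambda=\zeta$. With probability at least $1-2(N+1)e^{-z}$,*

$$|\hat\xi_{\hat\imath}(t)-\theta_0(t)|\le36C_0\inf_{0<h\le H}\big\{\omega(h)+\zeta h^{-\nu/2}+e^{-c_0ph}\big\}.$$

In the setting of Corollary 1, take $p\ge n$ and $z=2\log\log n$. One rule then attains the pointwise parameter rates of part (a), and of part (b) for all $\beta\le1$, with $n$ replaced by $n/\log\log n$.

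Our last result gives a lower bound for every system covered by the assumptions.

**Theorem 2** *Assume (C1), (C2) and (C4), with a constant curve $\theta_0$ and $N(0,\sigma^2I_d)$ errors. There are constants $c,C$ such that the following holds. Let $L/n\le h\le c$ and*

$$a=c\min\{1,\ \sigma(nh^\nu)^{-1/2}\}.$$

*There is a second solution $(X_1,\theta_1)$ of (1), with $X_1(0)\in\mathcal X$, such that $\theta_1$ is $\Theta$-valued, is constant within distance $h$ of $t$, and satisfies $|\theta_1-\theta_0|+h|\theta_1'|\le Ca$. Any estimator of $\theta(t)$, by any method, has error at least $a/2$ with probability at least $1/4$ under one of the two solutions. The same holds for $y^{(j)}(t)$, $0\le j<r$, with error $ah^{r-j}/2$.*

Thus, when $\Delta\le\sigma^2/n$, the leading term of (10) has the optimal dependence on $n$, $\sigma$ and the stage length. Taking $h=h_n$ shows that the pointwise rates of Corollary 1(b) are optimal for $\beta\le1$. The other rates in that corollary are the classical optimal rates for derivative estimation (Stone, 1980, 1982), which is the special case $F=\theta$.

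## 4 Examples

In both examples we assume (C2) and (C3). We also assume that the true initial state and parameter values stay a fixed distance inside $\mathcal X$ and $\Theta$.

### 4.1 The FitzHugh-Nagumo model

Let the voltage $y$ and the recovery variable $x$ satisfy

$$y'=\mu_1(y-y^3/3+x),\qquad x'=-\{y-\theta(s)+\mu_2x\}/\mu_1,$$

with known $\mu_1,\mu_2>0$. Suppose that only the voltage is observed. Eliminating $x$ gives

$$y''=\theta(s)+\{\mu_1(1-y^2)-\mu_2/\mu_1\}y'-(1-\mu_2)y-\mu_2y^3/3.$$

This is (1) with $d=1$ and $r=2$, and (C4) holds at every time. The trajectories are bounded because $(x^2+y^2)'\le C(1+x^2+y^2)$. Under the tuning of Corollary 1(a), both $\theta$ and the hidden variable $x=y'/\mu_1-y+y^3/3$ are recovered at rate $n^{-1/2}$ inside stable stages. Under the tuning of part (b), the rate for $\theta$ in a Lipschitz transition is $n^{-1/7}$.

### 4.2 The Lotka-Volterra model

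Suppose that both populations are observed in

$$y_1'=\theta_1(s)y_1-\mu_1y_1y_2,\qquad y_2'=-\theta_2(s)y_2+\mu_2y_1y_2,$$

with known $\mu_1,\mu_2>0$. If $\mathcal X$ lies in the open positive quadrant, all trajectories are bounded above and away from zero on $[0,1]$. The force is affine in $\theta$, with matrix $\mathrm{diag}(y_1,-y_2)$, so (C4) holds. With the respective tunings, Corollary 1 gives the rate $n^{-1/2}$ where both parameters are constant and $n^{-1/5}$ where both are Lipschitz.

## 5 Summary

Under (C1)–(C4) and the smallness condition (6), the error of the regularized estimator at a given time is controlled by the behavior of the parameter curve near that time. With suitable tuning, the rate is parametric inside stable stages and nonparametrically optimal in smooth transitions.

The results concern near-global minimizers and do not show that a particular algorithm finds one. The parametric rate requires all $d$ parameter curves to be constant on the stage. Systems that cannot be put in the form (1) are not covered. These include the versions of the two examples simulated by Li et al. (2015), which have more parameter curves than observed components.

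## Supplementary Materials

### S.1 Proof of Lemma 1

By the maximal inequality for sub-Gaussian sums, applied to each coordinate,

$$\max_{j\le n}\Big|\sum_{i\le j}\varepsilon_i\Big|\le C\sigma\sqrt{nz}$$

with probability at least $1-e^{-z}$. All admissible outputs are bounded and Lipschitz, with constant $C$. On this event, summation by parts gives $|\langle\varepsilon,\hat y-y\rangle|\le C\sigma\sqrt{z/n}$ for every admissible output $y$.

Take $y=y\{\cdot;X_0(0),\xi\}$ with $\xi$ admissible. By (4),

$$\|\hat y-y_0\|^2+\lambda P(\hat\xi)\le\|y-y_0\|^2+\lambda P(\xi)+2\langle\varepsilon,\hat y-y\rangle+\Delta.$$

Gronwall's inequality gives $\sup|y-y_0|\le C\int|\xi-\theta_0|$, and the first claim follows.

Since $\Theta$ is convex, mollification approximates $\theta_0$ in $L_1[0,1]$ by a Lipschitz function $f:\mathbb R\to\Theta$. The spline $\sum_if(i/p)\psi_i$ is admissible and converges uniformly to $f$, and its penalty is bounded in $p$. This proves the second claim. ∎

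### S.2 Local inequalities

We use three standard properties of B-splines (de Boor, 2001).

- They are nonnegative and sum to one.
- The $k$ B-splines active on a cell form a basis of the polynomials of degree less than $k$. Hence the active coefficients of a spline are bounded by $C$ times its supremum on that cell.
- The derivative of a spline is bounded by $p$ times the largest difference of consecutive active coefficients.

Let $\tau>0$ be a small constant depending only on $d,r,k,L$, to be fixed by the proofs of Lemmas 2 and 3. Suppose that $H\le\tau$ and that $\bar\xi$ is a spline with

$$\sup_W|\bar\xi-\theta_0(t)|\le\tau.$$

Let $\bar X$, with output $\bar y$, solve (1) on $W$ with parameter $\bar\xi$ and $\bar X(t)=X_0(t)$. We call $(\bar X,\bar\xi)$ the *reference pair*.

On $W$, both $\bar X$ and $X_0$ stay within $C\tau$ of $X_0(t)$. In particular, $\bar X(0)\in\mathcal X$ if $0\in W$. The coefficients of $\bar\xi$ active on cells in $W$ lie within $C\tau\le1/(2L)$ of $\theta_0(t)$.

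For another solution $(X,\xi)$ on an interval $J\subset W$, with a $\Theta$-valued parameter curve, write

$$u=y-\bar y,\qquad U=X-\bar X,\qquad v=\xi-\bar\xi.$$

Condition (C1) gives $|u^{(r)}|\le C(|U|+|v|)$. Put $Z=(|J|^{j-r}u^{(j)})_{0\le j<r}$. Then $|U|\le|J||Z|$ and $|Z'|\le C|J|^{-1}(|Z|+|v|)$. By Gronwall's inequality, for any $a\in J$,

$$\sup_J|Z|\le C\Big\{|Z(a)|+|J|^{-1}\int_J|v|\Big\}. \tag{S1}$$

Let $G=F_\theta\{X_0(t),\theta_0(t),t\}$. By (C4), its smallest singular value is at least $1/L$. We have

$$|u^{(r)}-\Lambda v|\le C|U|,\qquad \Lambda(s)=\int_0^1F_\theta\{\bar X(s),\bar\xi(s)+xv(s),s\}\,dx.$$

Write $\operatorname{osc}_Jf=\sup_{s,s'\in J}|f(s)-f(s')|$. Then $|\Lambda-G|\le C(\tau+|v|)$ and $\operatorname{osc}_J\Lambda\le C(\tau+\operatorname{osc}_Jv)$. Since $|v|\le2L$, it follows that

$$|u^{(r)}-Gv|\le C|U|+C(\tau+|v|)|v|, \tag{S2}$$

$$\operatorname{osc}_Ju^{(r)}\le C\Big(\operatorname{osc}_Jv+\sup_J|U|+\tau\sup_J|v|\Big). \tag{S3}$$

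Next, $|u^{(r)}|\ge(L^{-1}-C\sqrt\tau)|v|-C|U|$. When $|v|\le\sqrt\tau$, this follows from (S2). When $|v|>\sqrt\tau$, it follows from (C4), which gives $|\Lambda v|\ge|v|/L-C\tau$. For small $\tau$ we therefore have

$$|v|\le C(|u^{(r)}|+|U|). \tag{S4}$$

If $\xi$ is a spline, differentiating the two equations and subtracting gives, almost everywhere,

$$|u^{(r+1)}|\le C|v'|+C(|U|+|v|)(1+|\bar\xi'|). \tag{S5}$$

A *spline pair* on $J$ is a solution on $J$ whose parameter is a spline with active coefficients in $\Theta$. For such a pair, define

$$N_J=\max\Big\{\sup_J|v|,\ \max_{0\le j\le r}|J|^{j-r}\sup_J|u^{(j)}|\Big\}.$$

When $J$ is a union of cells, define also its *energy*

$$\mathcal E_J=\|u\|_J^2+\lambda P_J(v).$$

The energy is additive over adjacent intervals.

**Lemma 2** *There is a constant $C_*$ such that every spline pair on an interval $J\subset W$ with $|J|\ge C_*/n$ satisfies*

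$$N_J\le C\big(|J|^{-\nu/2}\|u\|_J+\operatorname{osc}_Jv\big). \tag{S6}$$

*If, in addition, $J$ is a cell, then*

$$N_J+\int_J\big(|v'|+|u^{(r+1)}|\big)\le Cp^{\nu/2}\|u\|_J. \tag{S7}$$

*Proof.* Let $\pi$ be the Taylor polynomial of $u$ of degree $r$ at the left endpoint of $J$. Then

$$|u^{(j)}-\pi^{(j)}|\le|J|^{r-j}\operatorname{osc}_Ju^{(r)},\qquad 0\le j\le r.$$

By Markov's inequality for polynomials, $|\pi|\ge\frac12\sup_J|\pi|$ on a subinterval of length $c|J|$. Condition (C2) then gives $\sup_J|\pi|\le C|J|^{-1/2}\|\pi\|_J$. Applying Markov's inequality to the derivatives of $\pi$, we obtain

$$\max_{j\le r}|J|^{j-r}\sup_J|u^{(j)}|\le C\big(|J|^{-\nu/2}\|u\|_J+\operatorname{osc}_Ju^{(r)}\big).$$

Combine this with (S3), (S4) and $\sup_J|U|\le C\tau N_J$. The result is (S6) with an extra term $C\tau N_J$, which is absorbed for small $\tau$.

On a cell, Markov's inequality gives $|v'|\le Cp\sup_J|v|$. Apply (S6) to a subinterval of length $\epsilon/p$ that contains a maximizer of $|v|$:

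$$\sup_J|v|\le C(p/\epsilon)^{\nu/2}\|u\|_J+C\epsilon\sup_J|v|.$$

Fix $\epsilon$ small enough to absorb the last term, and enlarge $C_*$ so that this application is permitted. This bounds $\sup_J|v|$ and $\int_J|v'|$ as in (S7). The other terms are bounded by (S6), (S5) and $\int_J|\bar\xi'|\le C$. ∎

### S.3 Steering within the spline space

For an integer $M$ and $E>0$, let $\delta(E)$ be the smallest multiple of $1/p$ that is at least

$$\max\big\{(\lambda^2/E)^{1/\nu},\ E^{1/\nu},\ M/p\big\}. \tag{S8}$$

The first term controls the penalty paid for steering. The second keeps the steering inside $\Theta$, and the third provides enough knots.

**Lemma 3** *There are constants $M_0$ and $C$ such that the following holds for every $M\ge M_0$. Let $\delta=\delta(E)\ge C_*M/n$, and let $J=[a,a+\delta]\subset W$ be a union of cells. Suppose a spline pair on $J$ has $\mathcal E_J\le M^{-\nu}E$. Then there is a spline pair on $J$, of energy at most $CE/M$, that equals the given pair on the first cell and the reference pair on the last cell. The same holds with the two cells exchanged.*

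*Proof.* Constants in this proof do not depend on $M$. Put $g=(E/\delta^\nu)^{1/2}$. By (S8), $g\le1$ and $\lambda g\le E$. Hence (S6) gives

$$\lambda\sup_J|v|\le C(M^{-\nu/2}\lambda g+M^{-\nu}E)\le CE/M. \tag{S9}$$

*Step 1: the initial mismatch.* The interval $J'=[a,a+\delta/M]$ contains the first cell, and $|J'|^{-\nu/2}\|u\|_{J'}\le g$. We claim that $N_{J'}\le Cg$. Since $\delta$ is at most twice the maximum in (S8), there are three cases.

- If the first term is the maximum, then $g\ge cE/\lambda$. Thus $\operatorname{osc}_{J'}v\le CE/\lambda\le Cg$, and (S6) proves the claim.
- If the second term is the maximum, then $g\ge c$. Thus $\operatorname{osc}_{J'}v\le4L\le Cg$, and (S6) again applies.
- If the third term is the maximum, then $J'$ is a cell, and (S7) proves the claim.

With $Z=(\delta^{j-r}u^{(j)})_{j<r}$, it follows that $|Z(a)|\le Cg/M$.

*Step 2: a family of splines.* Let $v_*$ keep the coefficients of $v$ that are active on the first cell, with all later coefficients set to zero. It equals $v$ on the first cell and vanishes after $a+k/p$. By Step 1 and (S9),

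$$\delta^{-1}\int_J|v_*|\le Cg/M,\qquad \lambda P_J(v_*)\le CE/M. \tag{S10}$$

Fix smooth functions $\phi_0,\ldots,\phi_{r-1}$, supported in $[1/3,2/3]$, such that

$$\int_0^1\frac{(1-x)^{r-1-i}}{(r-1-i)!}\,\phi_j(x)\,dx=\mathbb I(i=j),\qquad 0\le i,j<r.$$

They exist because these polynomials are linearly independent on $[1/3,2/3]$. For $w=(w_0,\ldots,w_{r-1})\in\mathbb R^{dr}$, put

$$f_w(s)=\sum_jw_j\phi_j\{(s-a)/\delta\},\qquad v_w=G^{-1}\sum_if_w(i/p)\psi_i.$$

Since $p\delta\ge M$,

$$|Gv_w-f_w|\le C|w|/M,\qquad \sup_J|v_w|+\int_J|v_w'|\le C|w|. \tag{S11}$$

For $M\ge3(k+1)$, both $v_w$ and $f_w$ vanish on the first $k$ cells and on the last cell.

Let $\tilde\xi=\bar\xi+v_*+v_w$. Each active coefficient of $\tilde\xi$ either equals that of $\xi$ or lies within $C|w|$ of that of $\bar\xi$. All of them therefore lie in $\Theta$ when $|w|\le c$.

*Step 3: reaching the reference exactly.* Solve (1) with parameter $\tilde\xi$, starting from $X(a)$, and mark the resulting quantities with a tilde. By (S1), (S10) and (S11),

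$$\sup_J|\tilde Z|\le C(g/M+|w|).$$

By (S2) and (S11),

$$|\tilde u^{(r)}-f_w|\le C|v_*|+C\delta|\tilde Z|+C(\tau+|w|+M^{-1})|w|.$$

Taylor's formula and the choice of the $\phi_j$ now give $\tilde Z(a+\delta)=w+\Phi(w)$, where $\Phi$ is continuous and

$$|\Phi(w)|\le C_1g/M+C_1(\tau+|w|+M^{-1})|w|.$$

For small $\tau$ and large $M_0$, the map $-\Phi$ sends the ball $|w|\le2C_1g/M$ into itself. Brouwer's fixed point theorem provides a point $w$ in this ball with $\tilde Z(a+\delta)=0$.

By uniqueness of ODE solutions, the resulting pair has the required form on the two end cells. Its energy satisfies

$$\|\tilde u\|_J^2+\lambda P_J(\tilde v)\le C\delta^\nu g^2/M^2+CE/M+C\lambda g/M\le CE/M.$$

Reversing time preserves the spline space and the form of (1), up to signs. This gives the last assertion. ∎

### S.4 The stochastic term

**Lemma 4** *Let $J\subset[0,1]$ be an interval with $|J|\ge L/n$. Let $a>0$ and $z\ge1$, and let $D$ be a positive integer. With probability at least $1-e^{-z}$,*

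$$|\langle\varepsilon,f\rangle_J|\le C\sigma a\sqrt{(D+z)/n}$$

*for all $f$ with $f^{(r)}$ absolutely continuous, $\|f\|_J\le a$ and $|J|^{\nu/2}\int_J|f^{(r+1)}|\le aD$.*

*Proof.* Let $S_j$ be the space of piecewise polynomials of degree at most $r$ on $2^jD$ equal subintervals of $J$. These spaces are nested, and $\dim S_j\le C2^jD$. The unit ball of $S_j$ for $\|\cdot\|_J$ has a $1/2$-net with at most $5^{\dim S_j}$ points. By (C2) and a union bound, with probability at least $1-e^{-z}$,

$$|\langle\varepsilon,g\rangle_J|\le C\sigma\|g\|_J\sqrt{(2^jD+z+j+1)/n}\quad\text{for all }j\ge0,\ g\in S_j.$$

Let $f_j$ be an orthogonal projection of $f$ on $S_j$ for $\langle\cdot,\cdot\rangle_J$. Piecewise Taylor expansion and $r\ge1$ give

$$\|f-f_j\|_J\le C|J|^{1/2}\Big(\frac{|J|}{2^jD}\Big)^r\int_J|f^{(r+1)}|\le Ca2^{-j}.$$

Apply the preceding bound to $f_0$ and to each $f_j-f_{j-1}$, and sum over $j$. ∎

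### S.5 Proof of Theorem 1

Fix $\tau$ as above. Fix $M\ge M_0$ so large that the energy bound in Lemma 3 is at most $E/16$, and put $\gamma=1-M^{-\nu}\ge1/2$. We shall choose a large constant $A$, and then a small $c_0$ with $Ac_0\le1$. Below, $C$ may depend on $\tau$ and $M$, but not on $A$ or $c_0$.

Under (7), take $\bar\xi\equiv\theta_0(t)$. Under (8), take a spline that attains $\omega_p$, and set $h=H$. In either case $\sup_W|\bar\xi-\theta_0(t)|\le2c_0\le\tau$, so Sections S.2 and S.3 apply. Moreover,

$$|\bar\xi-\theta_0|\le b\ \text{ within distance $h$ of $t$},\qquad |\bar\xi-\theta_0|\le c_0\ \text{ on }W. \tag{S12}$$

Since $e^{-c_0ph}\le b\le1/e$, in both cases we have

$$p^{-1}\le p^{-1}\log(1/b)\le c_0h,\qquad \lambda\le bh^\nu. \tag{S13}$$

*Step 1: energy levels.* Define

$$b_*=Ab,\qquad \ell_0=\max\{(\lambda/b_*)^{1/\nu},M/p\},\qquad E_m=\gamma^{-m}b_*^2\ell_0^\nu,\qquad \delta_m=\delta(E_m),$$

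for $m\ge0$. We speak of the *spline regime* if $\ell_0=M/p$, and of the *penalty regime* otherwise. Alternative (8) implies the spline regime. In the penalty regime, therefore, $\bar\xi$ is constant and $E_0=\lambda b_*$.

We have $E_0\ge\max(\lambda b_*,b_*^2p^{-\nu})$ and $b\ge V$. Consequently,

$$E_0\ge A\zeta^2\ge An^{-\nu}. \tag{S14}$$

Both $\ell_0$ and $\delta_m$ are at least $E_0^{1/\nu}\ge A^{1/\nu}/n$. For large $A$, the minimum length requirements of Lemmas 2–4 are thus met in every application below. This includes the use of (S7) on single cells in the spline regime.

*Step 2: nested intervals.* Obtain $I_0$ by extending a cell containing $t$ by $\delta_0$ on each side. Obtain $I_m$ by extending $I_{m-1}$ by $\delta_m$ on each side. Each extension is truncated to $[0,1]$. Then $I_m$ lies within distance $\rho_m=p^{-1}+\sum_{i=0}^m\delta_i$ of $t$.

For $E=E_0$, the maximum in (S8) equals $\ell_0$. Hence $\delta_0\ge\ell_0$ and $\delta_m\le2\ell_0\gamma^{-m/\nu}$, which gives

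$$\rho_m^\nu\le C\gamma^{-m}\ell_0^\nu=CE_m/b_*^2. \tag{S15}$$

We need a second bound on $\rho_m$. Along the sequence $E_i$, the first term of (S8) decreases geometrically from a value at most $(\lambda/b_*)^{1/\nu}$. The second term increases geometrically. The third can be the maximum only when $E_i\le(M/p)^\nu$. This forces $\gamma^{-i}\le b_*^{-2}$, and so happens for at most $C\log(1/b)$ indices. By (S13), for large $A$ and small $c_0$,

$$\rho_m\le C(A^{-1/\nu}+c_0)h+C_2E_m^{1/\nu}\le h/2+C_2E_m^{1/\nu}. \tag{S16}$$

Similarly, $\rho_0\le3\ell_0\le h$.

Put $c_1=(2C_2)^{-\nu}/2$, and let $K$ be the first index with $E_K\ge c_1H^\nu$. For small $c_0$ we have $E_0\le(Ac_0)^2H^\nu<c_1H^\nu$. Therefore $K\ge1$ and $E_K\le2c_1H^\nu$. By (S16), $I_K\subset W$.

*Step 3: approximation error.* Let $u_0=y_0-\bar y$. Since $\bar X(t)=X_0(t)$, inequality (S1) gives

$$\sup_{I_m}|u_0^{(j)}|\le C\rho_m^{r-j}\sup_{I_m}|\theta_0-\bar\xi|,\qquad 0\le j<r,\quad m\le K. \tag{S17}$$

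If $\rho_m\le h$, then (S12) and (S15) yield $\|u_0\|_{I_m}^2\le C\rho_m^\nu b^2\le CE_m/A^2$. If $\rho_m>h$, then (S16) yields $\rho_m^\nu\le CE_m$, and hence $\|u_0\|_{I_m}^2\le Cc_0^2E_m$. In both cases,

$$\|u_0\|_{I_m}\le C(A^{-1}+c_0)\sqrt{E_m}. \tag{S18}$$

*Step 4: stochastic error.* Consider any spline pair on $I_m$ with energy at most $E_m$, where $m\le K$. We claim that

$$|I_m|^{\nu/2}\int_{I_m}|u^{(r+1)}|\le C\gamma^{-m}\sqrt{E_m}. \tag{S19}$$

In the penalty regime, (S5) and (S6) bound the integral by $C(E_m/\lambda+|I_m|^{-\nu/2}\sqrt{E_m})$. The claim then follows from (S15) and $E_0=\lambda b_*$.

In the spline regime, sum (S7) over cells and use the Cauchy–Schwarz inequality:

$$\int_{I_m}\big(|v'|+|u^{(r+1)}|\big)\le Cp^{\nu/2}(p|I_m|)^{1/2}\sqrt{E_m}. \tag{S20}$$

Here $p|I_m|\le C\gamma^{-m/\nu}$ by (S15), and (S19) follows because $(\nu+1)/(2\nu)\le1$.

For $1\le m\le K$, apply Lemma 4 on $I_m$ with $a=\sqrt{E_m}$, $D=\lceil C\gamma^{-m}\rceil$ and confidence parameter $z+m$. The intervals are deterministic, and the failure probabilities sum to at most $e^{-z}$. Outside these failure events, (S14) shows that every such pair satisfies

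$$|\langle\varepsilon,u\rangle_{I_m}|\le C\zeta\gamma^{-m/2}\sqrt{E_m}\le CA^{-1/2}E_m. \tag{S21}$$

From now on we work on the event where (S21) and Lemma 1 both hold. Its probability is at least $1-2e^{-z}$.

*Step 5: inward induction.* Let hats mark the quantities attached to the estimator. We show that $\hat{\mathcal E}_{I_m}\le E_m$ for $m=K,K-1,\ldots,0$.

Under (7), $P_{I_K}(\bar\xi)=0$. Under (8), each cell contributes at most $C$ to this penalty, so

$$\lambda P_{I_K}(\bar\xi)\le C\lambda pH\le C\lambda(pH)^\nu\le Cc_0H^\nu.$$

Lemma 1, (6) and (S18) now give, for large $A$ and small $c_0$,

$$\hat{\mathcal E}_{I_K}\le CR+2\|u_0\|_{I_K}^2+\lambda P_{I_K}(\bar\xi)\le E_K.$$

Suppose that $\hat{\mathcal E}_{I_m}\le E_m$ but $\hat{\mathcal E}_{I_{m-1}}>E_{m-1}=\gamma E_m$, for some $m\ge1$. Each side piece of $I_m\setminus I_{m-1}$ then has energy at most $M^{-\nu}E_m$.

Construct a competitor that equals the estimator outside $I_m$ and the reference pair on $I_{m-1}$. If $I_m$ reaches an endpoint of $[0,1]$, use the reference pair up to that endpoint. Every other side piece has length $\delta_m$, and there we join the two pairs by Lemma 3.

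The joined pairs agree on whole cells. The competitor is therefore an exact solution of (1) with an admissible spline parameter. Its initial state is $\hat x$ or $\bar X(0)$, and so belongs to $\mathcal X$. Marking it with a tilde, we have $\tilde{\mathcal E}_{I_m}\le E_m/8$.

Compare the estimator with this competitor in (4). All terms outside $I_m$ cancel. Because $P_{I_m}$ is a seminorm,

$$P_{I_m}(\hat\xi)-P_{I_m}(\tilde\xi)\ge P_{I_m}(\hat v)-P_{I_m}(\tilde v)-2\Pi_m,\qquad \Pi_m=\min\{P_{I_m}(\bar\xi),P_{I_m}(\hat v)\}.$$

Expanding the squares, we obtain

$$\hat{\mathcal E}_{I_m}\le\tilde{\mathcal E}_{I_m}+2\langle\varepsilon+u_0,\hat u-\tilde u\rangle_{I_m}+2\lambda\Pi_m+\Delta. \tag{S22}$$

Under (7), $\Pi_m=0$. Under (8), inequality (S20) gives

$$\lambda\Pi_m\le C\lambda p^{\nu/2}\gamma^{-m/2}\sqrt{E_m}\le C(\lambda p^\nu/b_*)E_m\le CE_m/A.$$

Both pairs have energy at most $E_m$, so (S21) applies to $\hat u$ and to $\tilde u$. Also, $\Delta\le E_m/A$ by (S14). Inserting these bounds and (S18) into (S22), we find, for large $A$ and small $c_0$,

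$$\hat{\mathcal E}_{I_m}\le\{1/8+C(A^{-1/2}+c_0)\}E_m\le E_m/2.$$

This contradicts $\hat{\mathcal E}_{I_{m-1}}>\gamma E_m$ and completes the induction.

*Step 6: pointwise bounds.* We now have $\hat{\mathcal E}_{I_0}\le b_*^2\ell_0^\nu$ and $\ell_0\le|I_0|\le5\ell_0$. It follows that $\int_{I_0}|\hat v'|\le Cb_*$. In the penalty regime this is a consequence of $E_0=\lambda b_*$, and in the spline regime it is a consequence of (S20). By (S6), $\hat N_{I_0}\le Cb_*$.

Since $\rho_0\le\min(h,3\ell_0)$, inequalities (S12) and (S17) give $|\bar\xi-\theta_0|\le b$ and $|u_0^{(j)}|\le Cb\ell_0^{r-j}$ on $I_0$. Finally, $A^{-1/\nu}\ell\le\ell_0\le M\ell$, so $I\subset I_0$ when $c_0\le A^{-1/\nu}$. The triangle inequality proves (9) for a large enough $C_0$. Under (7) we have $\hat v'=\hat\xi'$, which proves the last assertion. ∎

### S.6 Proofs of the corollaries

*Proof of Corollary 1.* Constants here may depend on the fixed quantities in the statement. The curve $\theta_0$ is uniformly continuous near $T$, and $R\to0$ by Lemma 1 for every choice of $z$ below. Thus one fixed small $H$ satisfies (6) and $W\subset T^+$, for all $t\in T$ and all large $n$.

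For (a), fix $z$ and use (7) with $h=H$ and $b=Czn^{-1/2}$. The exponential term is negligible because $p/\log n\to\infty$. We have $cz^{-1/\nu}\le\ell\le1$, so $T$ is covered by $O(z^{1/\nu})$ of the intervals in Theorem 1. The total failure probability is $O(z^{1/\nu}e^{-z})$, which is arbitrarily small for large $z$.

For (b), fix $z$ and take $b=Czh_n^\beta$. In the first case, use (7) with $h=h_n$ and $V\le\zeta^2/\lambda$. In the second, use (8), $V\le\zeta p^{\nu/2}$ and the standard bound $\omega_p=O(p^{-\beta})$ for $\beta\le k$ (de Boor, 2001). In both cases $\ell=O(h_n)$, and the pointwise bounds follow.

For the uniform bounds, take $z=2\log n$ and $b=Ch_n^\beta$, with the modified $h_n$. Then $\ell\asymp h_n$, and a union bound over $O(1/h_n)$ intervals completes the proof. ∎

*Proof of Corollary 2.* Since $R$ is nondecreasing in $\lambda$, condition (6) holds for all the fits. Choose $h$ such that

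$$q=\omega(h)+\zeta h^{-\nu/2}+e^{-c_0ph}$$

is at most twice the infimum. If $q>1$, the claim is trivial. Otherwise put $V_j=2^j\zeta$, and let $i\le N$ be the first index with $V_i\ge q$. Since $q\ge\zeta$, we have $V_i\le2q$.

For $j\ge i$, the fit $\hat\xi_j$ uses $\lambda=\zeta^2/V_j$. Hence $\lambda h^{-\nu}\le q^2/V_j\le V_j$, and (7) holds with $b=3V_j$. With the stated probability,

$$|\hat\xi_j(t)-\theta_0(t)|\le3C_0V_j\quad\text{for all }i\le j\le N.$$

On this event $i$ satisfies (5), so $\hat\imath\le i$. The error of $\hat\xi_{\hat\imath}(t)$ is then at most $6C_0V_i+3C_0V_i\le18C_0q$. ∎

### S.7 Proof of Theorem 2

Fix a unit vector $e\in\mathbb R^d$. Let $y_*$ solve (1) with the constant parameter $\theta_0+ae$ and with

$$y_*^{(j)}(t)=y_0^{(j)}(t)+ah^{r-j}e,\qquad 0\le j<r.$$

Apply (S1) and (S5), with the true solution as the reference pair. Within distance $2h$ of $t$, they give $|(y_*-y_0)^{(j)}|\le Cah^{r-j}$ for $0\le j\le r+1$.

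Let $\chi$ be a fixed smooth function that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put

$$y_1(s)=y_0(s)+\chi\{(s-t)/h\}\{y_*(s)-y_0(s)\}.$$

The same derivative bounds hold for $y_1-y_0$. In particular, $X_1(0)\in\mathcal X$ for small $c$.

The matrix $G$ is invertible. By the implicit function theorem, the equation $F(x,\theta,s)=w$ has a unique solution $\theta=\Gamma(x,w,s)$ near $\theta_0$, for $(x,w,s)$ in a fixed neighborhood of $\{X_0(t),y_0^{(r)}(t),t\}$. The first two derivatives of $\Gamma$ are bounded there.

For small $c$, define $\theta_1(s)=\Gamma\{X_1(s),y_1^{(r)}(s),s\}$ when $|s-t|\le2h$, and $\theta_1=\theta_0$ elsewhere. Then $(X_1,\theta_1)$ solves (1). Subtracting the identity $\theta_0=\Gamma(X_0,y_0^{(r)},s)$ shows that $|\theta_1-\theta_0|+h|\theta_1'|\le Ca$. By uniqueness, $\theta_1=\theta_0+ae$ within distance $h$ of $t$.

By (C2), for small $c$, the Kullback–Leibler divergence between the two data distributions is

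$$\frac{n\|y_1-y_0\|^2}{2\sigma^2}\le\frac{Cna^2h^\nu}{\sigma^2}\le\frac12.$$

By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1/2$. The two values of $\theta(t)$ are at distance $a$, and those of $y^{(j)}(t)$ are at distance $ah^{r-j}$. Apply the testing bound to the test that selects the value nearer to a given estimate. ∎
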